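\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gp}[1]{\langle #1\rangle}

\begin{document}

\title{On the Number of Inequalities Needed to Describe\\ Routing Capacity Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed set of unicast and multicast sessions, we ask how many inequalities are needed, in the worst case, to describe the routing capacity region of a network with $m$ edges and arbitrary capacities. The answer is always either bounded or $2^{\Theta(m)}$. For undirected networks it is bounded exactly when there is one session, or there are at most three terminals, or all sessions are unicast and no three are pairwise disjoint. For directed networks it is bounded exactly when there is one session, or all sessions are unicast with a common source or a common destination. Apart from nonnegativity, four inequalities describe every undirected network with three terminals, while with four terminals two sessions can require exponentially many.
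\end{abstract}

\section{Introduction}

A large network often carries only a few sessions. Its routing capacity region is then a polytope of small dimension, and one may hope for a description whose length depends on the sessions alone. The max-flow min-cut theorem gives such a description for one unicast session. By the theorem of \citet{Hu}, three inequalities suffice for two unicast sessions in any undirected network.

In general the region is given by the Japanese theorem of \citet{Iri} and \citet{OK}, extended to multicast by \citet{Yazdi}, which supplies one inequality for every distance function on the edges. The paper \citet{KY} shows that distances of polynomial bit length suffice, and that exponentially large distances are necessary on rings carrying all possible sessions. The resulting description is finite, but it grows with the network. We ask for which fixed sets of sessions this growth can be avoided, and how fast it is when it cannot.

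The closest earlier work concerns unicast sessions. In undirected networks, four types of metrics suffice when no three sessions are pairwise disjoint \citep{K87,K90,Hirai}, a result that has recently been applied to network coding \citep{Liu,CaiChen}. No finite list of types suffices for three disjoint sessions \citep{K89}. The paper \citet{KM} shows that with six terminals the slopes of the facets are unbounded, so that there is no equivalent network of bounded size, and remarks that the argument can be adapted to the number of facets. The contrast between five and six terminals is developed by \citet{CT}. For directed networks, \citet{Itai} and \citet{DKZ} reduce linear programming to two-commodity flow. We know of no corresponding classification for multicast sessions.

We classify all sets of sessions, for both undirected and directed edge-constrained networks. The worst-case number of inequalities for $m$ edges is either bounded or $2^{\Theta(m)}$. Apart from single sessions, multicast contributes exactly one bounded case, the undirected networks with three terminals. We describe their regions by four inequalities and show that each is the region of a network on four vertices. In every unbounded case we also show that the region is universal: along a fixed segment, its support function can be any convex piecewise linear function with rational breakpoints, up to an affine term. The lower bounds place no restriction on the topology or on the size of the capacities.

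Section 2 states the classification, treats the bounded cases, and introduces a technique for encoding linear systems by shortest trees. Section 3 applies the technique to the remaining cases and proves the matching upper bound.

\section{The Routing Capacity Region for a Fixed Set of Sessions}

\subsection{Preliminaries}

A network is a graph $G(V,E)$, either undirected or directed, with real capacities $C_e\ge0$. A directed session is a pair $(s,D)$ consisting of a source $s$ and a nonempty set $D\not\ni s$ of destinations. Its \emph{trees} are the minimal arborescences rooted at $s$ that contain $D$. In an undirected network the choice of source is immaterial, so a session is a set of at least two vertices, and its trees are the minimal subtrees containing that set. The vertices named in a session are its \emph{terminals}, and a session with two terminals is \emph{unicast}.

A \emph{pattern} $H$ is a list of distinct sessions $M_1,\dots,M_N$, and a network for $H$ is any network containing its terminals. By adding edges of capacity zero we may assume that every session has a tree. The routing capacity region $P\subset\R^N_+$ consists of the rate-tuples $R$ for which the trees can be given nonnegative weights so that the trees of $M_i$ have total weight $R_i$ and the trees through each edge $e$ have total weight at most $C_e$. Let $\Phi_H(m)$ be the least number such that, for every network with at most $m$ edges, $P$ is defined by $R\ge0$ and at most $\Phi_H(m)$ further linear inequalities. Implied constants may depend on $H$.

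For a distance function $f\in\R_+^E$ and a multiset $T$ of edges, let $L_f(T)$ be the total length of $T$. We work with the polyhedral cone
\[
Q=\{(f,\ell)\in\R^E_+\times\R^N_+ :\ L_f(T)\ge \ell_i \text{ for every $i$ and every tree $T$ of $M_i$}\},
\]
which does not depend on the capacities. Linear programming duality gives the support function of $P$:
\begin{equation}\label{eq:dual}
h_C(\ell):=\max_{R\in P}\ \ell\cdot R=\min\{C\cdot f:\ (f,\ell)\in Q\},\qquad \ell\in\R^N_+ .
\end{equation}
The Japanese theorem is the equivalent statement that
\begin{equation}\label{eq:jap}
P=\{R\ge0:\ \ell\cdot R\le C\cdot f\text{ for all }(f,\ell)\in Q\}.
\end{equation}

\subsection{The Classification of Patterns}

Call a pattern \emph{tame} if at least one of the following holds:
\begin{enumerate}
\item it has only one session;
\item it is directed, and its sessions are all unicast with a common source or all unicast with a common destination;
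\item it is undirected, its sessions are all unicast, and no three of them are pairwise disjoint;
\item it is undirected and has at most three terminals.
\end{enumerate}

\begin{theorem}[Classification Theorem]\label{thm:main}
If $H$ is tame, then $\Phi_H$ is bounded. Otherwise $\Phi_H(m)=2^{\Theta(m)}$.
\end{theorem}

The first three tame cases follow from known results. In Case 1 the region is an interval. In Case 2 the max-flow min-cut theorem describes it by one bound on $\sum_{i\in I}R_i$ for each nonempty set $I$ of sessions.

For Case 3 we use the metric packing theorems of \citet{K87,K90} and \citet{Hirai}. Let $\Gamma_{3,3}$ be the graph obtained by subdividing every edge of $K_{3,3}$ and joining the nine new vertices to one further vertex. Those theorems show that, for sessions $\{s_i,t_i\}$ as in Case 3, a tuple $R\ge0$ is feasible if and only if
\[
\sum_i R_i\operatorname{dist}_\Gamma(\rho(s_i),\rho(t_i))\le\sum_{vv'\in E}C_{vv'}\operatorname{dist}_\Gamma(\rho(v),\rho(v'))
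\]
for all $\Gamma\in\{K_2,K_{2,3},K_{3,3},\Gamma_{3,3}\}$ and all maps $\rho:V\to V(\Gamma)$. These graphs have diameter at most four, so there are at most $5^N$ different left-hand sides, and one inequality for each is enough.

\subsection{Networks with Three Terminals}

Consider an undirected network with terminals $t_1,t_2,t_3$ and all four possible sessions, with rates $R_{12},R_{13},R_{23},R_{123}$. Smaller patterns are obtained by setting rates to zero. Let $\lambda_i$ be the minimum capacity of a cut separating $t_i$ from the other two terminals. Let $\Sigma=\{q\in\R_+^3: q_1+q_2+q_3\le1\}$, let $\mathbf e_i$ be the unit vectors, and put
\[
\kappa=\min\Big\{\sum_{vv'\in E}C_{vv'}\,\|q(v)-q(v')\|_\infty\ :\ q:V\to\Sigma,\ q(t_i)=\mathbf e_i\text{ for all } i\Big\}.
\]
This is a variant, with a solid simplex, of the embedding programs of \citet{CKR} and \citet{CDV}.

\begin{theorem}\label{thm:three}
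In an undirected network with three terminals, a rate-tuple $R\ge0$ is feasible if and only if
\begin{align}
R_{ij}+R_{ik}+R_{123}&\le\lambda_i\qquad(\{i,j,k\}=\{1,2,3\}),\label{eq:cuts}\\
R_{12}+R_{13}+R_{23}+2R_{123}&\le\kappa.\label{eq:kappa}
\end{align}
\end{theorem}

For example, a triangle with unit capacities and a star with three edges of capacity two both have $\lambda_1=\lambda_2=\lambda_3=2$, and they carry the same unicast traffic. The triangle has $\kappa=3$ and the star has $\kappa=4$, so their largest multicast rates are $3/2$ and $2$.

The proof splits a distance function into a central part and three legs, in the manner of the tight span of a three-point diversity \citep{BT}.

\begin{proof}
The cut bounds \eqref{eq:cuts} are necessary. For a map $q$ attaining $\kappa$, put $f(vv')=\|q(v)-q(v')\|_\infty$. A path from $t_i$ to $v$ has length at least $1-q_i(v)$, so a path between two terminals has length at least one. A tree of the multicast session consists of three edge-disjoint, possibly empty, paths from one vertex $v$ to the terminals. Its length is therefore at least $3-\sum_iq_i(v)\ge2$. Thus \eqref{eq:kappa} follows from \eqref{eq:jap}.

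For the converse, fix any distance function $f$. Let $\delta_{ij}$ be the distance between $t_i$ and $t_j$, and let $\sigma$ be the length of a shortest multicast tree. Define
\[
\mu_i=\delta_{ij}+\delta_{ik}-\sigma,\qquad \nu=2\sigma-\delta_{12}-\delta_{13}-\delta_{23}.
\]
We have $\mu_i\ge0$ because two paths from $t_i$ connect all the terminals. We have $\nu\ge0$ because the three terminal-to-terminal paths in a tree cover each edge twice. Moreover,
\begin{equation}\label{eq:split}
\delta_{ij}=\mu_i+\mu_j+\nu,\qquad \sigma=\mu_1+\mu_2+\mu_3+2\nu .
\end{equation}
The vector $\xi(v)$ of distances from a vertex $v$ to the terminals lies in the convex set
\[
X=\{\xi\in\R^3_+:\ \xi_i+\xi_j\ge\delta_{ij}\text{ for } i\ne j,\quad \xi_1+\xi_2+\xi_3\ge\sigma\}.
\]
On $X$ define $y_i=\min\{\xi_i,\mu_i\}$ and $z_i=\min\{\nu,(\mu_i+\nu-\xi_i)^+\}$. Then $z_1+z_2+z_3\le\nu$. This is immediate if at most one $z_i$ is positive, and it follows from the first or the second equation of \eqref{eq:split} if two or three are positive.

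Where $\xi_i<\mu_i$, we have $\xi_j>\mu_j+\nu$ for $j\ne i$, so $z=\nu\mathbf e_i$ and $y_j=\mu_j$. Where $\xi_i\ge\mu_i$ for all $i$, the vector $y$ is constant. Hence a segment in $X$ splits into finitely many pieces, on each of which at most one of the four maps $y_1,y_2,y_3,z$ varies. Each map is $1$-Lipschitz in the maximum norm. Regarding $y$ and $z$ as functions on $V$ through $\xi$, we obtain for every edge $vv'$
\[
\sum_i|y_i(v)-y_i(v')|+\|z(v)-z(v')\|_\infty\le\|\xi(v)-\xi(v')\|_\infty\le f(vv').
\]
Multiply by $C_{vv'}$ and sum over the edges. Since $y_i$ is zero at $t_i$ and equals $\mu_i$ at the other terminals, integration over its level sets shows that it contributes at least $\mu_i\lambda_i$. Since $z$ maps $V$ into $\nu\Sigma$ and $z(t_i)=\nu\mathbf e_i$, it contributes at least $\nu\kappa$. If $R$ satisfies \eqref{eq:cuts} and \eqref{eq:kappa}, then \eqref{eq:split} gives
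\[
C\cdot f\ \ge\ \sum_i\mu_i\lambda_i+\nu\kappa\ \ge\ \sum_{i<j}\delta_{ij}R_{ij}+\sigma R_{123}.
\]
By \eqref{eq:jap}, $R$ is feasible.
\end{proof}

\begin{corollary}\label{cor:K4}
An undirected network with three terminals has the same region as the complete graph on $t_1,t_2,t_3$ and one further vertex, in which $t_it_j$ has capacity $\lambda_i+\lambda_j-\kappa$ and each of the other three edges has capacity $2\kappa-\lambda_1-\lambda_2-\lambda_3$.
\end{corollary}

\begin{proof}
Let $V_i\ni t_i$ and $V_j\ni t_j$ be sides of cuts attaining $\lambda_i$ and $\lambda_j$. Mapping $V_i$ to $\mathbf e_i$, $V_j\setminus V_i$ to $\mathbf e_j$ and the remaining vertices to $\mathbf e_k$ shows that $\kappa\le\lambda_i+\lambda_j$. At any point of $\Sigma$, at most one of the functions $(q_i-\frac12)^+$ is positive. The segment and level set arguments above, applied to these functions, give $\kappa\ge\frac12\sum_i\lambda_i$. So the new capacities are nonnegative.

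Write them as $C'_{ij}$ and $C'$. The parameters of the new network are $C'_{ij}+C'_{ik}+C'=\lambda_i$ and $C'_{12}+C'_{13}+C'_{23}+2C'=\kappa$, and Theorem~\ref{thm:three} applies.
\end{proof}

\subsection{An Encoding Technique}

The ring construction of \citet{KY} forces linear equations among distances by prescribing which trees are shortest. We use the same device to encode arbitrary systems with a fixed number of sessions.

An \emph{additive system} has variables $x_0,\dots,x_n$ with $n\ge1$, the constraints $0\le x_i\le x_0$, and a list of equations of the form $x_i+x_j=x_k$. Its \emph{size} is the number of variables plus the number of equations, and $K$ denotes its cone of solutions.

Fix linearly independent vectors $\ell^0,\ell^1\in\R_+^N$. A graph \emph{represents} the system if there are a face $F$ of $Q$ and a linear map $f\mapsto x(f)$ such that
\[
\{x(f):(f,\ell)\in F\}=K,\qquad \ell=x_0(f)\,\ell^0+x_1(f)\,\ell^1\ \text{ on } F.
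\]
A multiset $T$ of edges that contains a tree of $M_i$ satisfies $L_f(T)\ge\ell_i$ on $Q$, and we call it \emph{tight} for $M_i$ if equality holds. Requiring some multisets to be tight and some edges to have length zero always defines a face of $Q$. The next lemma turns such a face into a part of the boundary of a capacity region.

\begin{lemma}\label{lem:cap}
Suppose that a graph represents an additive system which has a solution with $(x_0,x_1)=(1,\theta)$ for every $\theta\in[0,1]$. For a linear form $\phi$, let
\[
g(\theta)=\min\{\phi(x):\ x\in K,\ x_0=1,\ x_1=\theta\}.
\]
Then there are capacities $C\ge0$ for which $h_C(\ell^0+\theta\ell^1)-g(\theta)$ is affine on $[0,1]$.
\end{lemma}

\begin{proof}
Write $\ell(\theta)=\ell^0+\theta\ell^1$. The function $g$ is convex and piecewise linear, and $\ell^0,\ell^1$ are independent, so $g(\theta)=\max_j r^j\cdot\ell(\theta)$ for finitely many $r^j\in\R^N$. By homogeneity, $\phi(x(f))\ge r^j\cdot\ell$ on $F$; note that $x_0=0$ forces $x=0$ and $\ell=0$.

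Choose a linear form $\pi(f,\ell)=C^0\cdot f-R^0\cdot\ell$ that vanishes on $F$ and is positive on $Q\setminus F$. For large $\tau$, all the forms $\phi(x(f))-r^j\cdot\ell+\tau\pi(f,\ell)$ are nonnegative on a finite set of generators of $Q$, and hence on $Q$. Define $C$ by $C\cdot f=\phi(x(f))+\tau C^0\cdot f$. Then
\[
C\cdot f\ge(r^j+\tau R^0)\cdot\ell\qquad\text{for all $j$ and all }(f,\ell)\in Q.
\]
Taking $\ell=0$ shows that $C\ge0$. By \eqref{eq:dual}, $h_C(\ell(\theta))\ge g(\theta)+\tau R^0\cdot\ell(\theta)$. A point of $F$ for which $x(f)$ attains $g(\theta)$ gives equality.
\end{proof}

To build representations we first draw the system in the plane, using von Staudt's classical construction of sums by parallel lines. A \emph{linkage} is a finite set of points with links $v\to v'$, each declared horizontal, vertical or oblique. A \emph{realization} gives each point coordinates $(u,w)$ so that
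\begin{itemize}
\item along a horizontal link, $w$ is unchanged and $u$ does not decrease;
\item along a vertical link, $u$ is unchanged and $w$ does not decrease;
\item along an oblique link, $u+w$ is unchanged.
\end{itemize}
Different points may receive the same coordinates.

The \emph{core linkage} of an additive system has points $O$ and $A_i,B_i$ for $0\le i\le n$. It has horizontal links $O\to A_i$ and, for $i\ne0$, $A_i\to A_0$; vertical links $O\to B_i$; and oblique links $A_i\to B_i$. Each equation $x_i+x_j=x_k$ contributes a new point $Z$ with a vertical link $A_i\to Z$, a horizontal link $B_j\to Z$ and an oblique link $A_k\to Z$. Up to translation, the realizations are exactly
\[
O=(0,0),\quad A_i=(x_i,0),\quad B_i=(0,x_i),\quad Z=(x_i,x_j),\qquad x\in K.
\]
All these points lie in the triangle $u,w\ge0$, $u+w\le x_0$.

The \emph{framed linkage} adds a grid of points $\gp{i,j}$ for $-3\le i\le3$ and $-3\le j\le4$, where $\gp{0,0}=O$ and $\gp{1,0}=A_0$. The grid has all horizontal links $\gp{i,j}\to\gp{i+1,j}$, all vertical links $\gp{i,j}\to\gp{i,j+1}$, and the oblique links
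\[
\gp{i+1,j}\to\gp{i,j+1},\qquad -3\le i,j\le2,\quad (i,j)\ne(2,2),(-3,-3).
\]
There is one more point $S$, with a vertical link $A_1\to S$, a horizontal link $\gp{0,3}\to S$ and an oblique link $S\to\gp{0,4}$.

Each oblique link of the grid equates the width of a column with the height of a row. Since $K_{6,6}$ remains connected after two edges are deleted, the six columns and the lower six rows all have size $x_0$. Every realization of the core therefore extends uniquely, by
\[
\gp{i,j}=(ix_0,jx_0)\ \ (j\le3),\qquad S=(x_1,3x_0),\qquad \gp{i,4}=(ix_0,3x_0+x_1).
\]
All points lie in the \emph{frame}, the rectangle of width $6x_0$ and height $6x_0+x_1$ with corners $\gp{\pm3,-3}$ and $\gp{\pm3,4}$.

In both linkages, an oblique link $v\to v'$ has displacement $(-\alpha,\alpha)$ with $0\le\alpha\le x_0$. It is a diagonal of an axis-parallel square of side $\alpha$, whose lower right corner is $v$. We call this the \emph{square of the link}. It lies in the frame.

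\section{On the Number of Inequalities for the Remaining Patterns}

We will reduce every pattern that is not tame to one of seven \emph{basic} patterns. The table lists them, with $abc$ standing for $\{a,b,c\}$, and specifies their vectors $\ell^0$ and $\ell^1$.
\begin{center}
\begin{tabular}{clll}
 & network & sessions & $x_0\ell^0+x_1\ell^1$\\ \hline
1 & undirected & $abc,\ ad$ & $(2x_0,\ x_1)$\\
2 & undirected & $abc,\ abd$ & $(2x_0,\ x_0+x_1)$\\
3 & undirected & $abcd,\ ab$ & $(2x_0+x_1,\ x_0)$\\
4 & undirected & $abcd,\ abc$ & $(2x_0+x_1,\ 2x_0)$\\
5 & undirected & $s_1t_1,\ s_2t_2,\ s_3t_3$ & $(12x_0+x_1,\ 12x_0+x_1,\ 12x_0)$\\
6 & directed & $(s_1,\{t_1\}),\ (s_2,\{t_2\})$ & $(6x_0,\ 6x_0+x_1)$\\
7 & directed & $(s,\{a,b\}),\ (s,\{a\})$ & $(12x_0+x_1,\ 6x_0)$
\end{tabular}
\end{center}
That Pattern 6 can encode linear systems is the idea of \citet{Itai}. We include a short construction in the form that we need.

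\begin{theorem}\label{thm:rep}
For each basic pattern, every additive system is represented by a graph whose number of edges is linear in the size of the system. In the directed cases no edge enters a source or leaves a destination.
\end{theorem}

In each case we define a graph and a face $F$, and read off a realization of a linkage, linearly in $f$, from every point of $F$. This defines $x(f)\in K$. Conversely, for each $x\in K$ we exhibit a point of $F$ with $x(f)=x$. The graphs have no loops or parallel edges. We put $f(vv)=0$ and ignore a pair $vv$ when it occurs in a multiset. The bound on the number of edges will be evident.

\begin{proof}[Proof for Patterns 1--4]
Take the points of the core linkage, and set
\[
a=t_1=O,\qquad b=t_2=A_0,\qquad c=t_3=B_0 .
\]
Join the ends of every link, and join every point to $a$, $b$ and $c$. For Patterns 1 and 2, let $d=B_1$ and $\sigma=\ell_1$. For Patterns 3 and 4, let $d$ be a new vertex adjacent only to $a$ and $B_1$, and let $\sigma=\ell_1-f(ad)$. In either case a connected multiset containing $a,b,c$ has length at least $\sigma$ on $Q$, so equality is a face condition.

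Give horizontal, vertical and oblique links the types $(1,2)$, $(1,3)$ and $(2,3)$, respectively. Require the following to have length $\sigma$:
\begin{itemize}
\item the star $\{vt_1,vt_2,vt_3\}$ at each point $v$;
\item for each link $v\to v'$ of type $(i,j)$, the star at $v'$ with $v't_i$ replaced by $v'v,vt_i$, and the star at $v$ with $vt_j$ replaced by $vv',v't_j$.
\end{itemize}
The stars at $a,b,c$ give $f(ab)=f(ac)=f(bc)=\sigma/2$. Put $q_i(v)=f(ab)-f(vt_i)$. Then $q_1+q_2+q_3=\sigma/2$ at every point, and along a link of type $(i,j)$,
\[
q_i(v)-q_i(v')=f(vv')=q_j(v')-q_j(v).
\]
The third coordinate is thus unchanged, and $(u,w)=(q_2,q_3)$ is a realization. It has $x_0=\sigma/2$ and $x_1=f(aB_1)$.

For Patterns 1, 2, 3, 4, require respectively $\{ad\}$, $\{ab,ad\}$, $\{ab\}$, $\{ab,ac\}$ to be tight for $M_2$. For Patterns 3 and 4, also require
\[
\{B_1a,B_1b,B_1c,B_1d\}\quad\text{and}\quad\{da,B_1b,B_1c,B_1d\}
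\]
to be tight for $M_1$. These last two conditions say that $f(ad)=f(B_1d)=x_1$. In all four cases $\ell$ now has the value in the table.

Conversely, given $x\in K$, take its realization and the tabulated $\ell$. Put $q=(x_0-u-w,u,w)$, and let $f(vv')=\|q(v)-q(v')\|_\infty$ on the edges between points. For Patterns 3 and 4 put $f(ad)=f(B_1d)=x_1$. Since $q\ge0$, we have $f(vt_i)=x_0-q_i(v)$, and all the required equalities hold.

It remains to check that $(f,\ell)\in Q$. First consider trees whose vertices are points of the linkage. A path from $a$ to $b$ has length at least $x_0$, and a path from $a$ to $B_1$ has length at least $x_1$. A tree for $a,b,c$ that branches at $v$ has length at least $\sum_i(x_0-q_i(v))=2x_0$. A tree for $a,b,B_1$ that branches at $v$ has length at least
\[
(x_0-q_1(v))+(x_0-q_2(v))+(x_1-q_3(v))=x_0+x_1 .
\]
In Patterns 3 and 4, a tree through $d$ can be shortened by at least $x_1$, keeping its other vertices connected, by deleting $d$ if it is a leaf and replacing its two edges by $aB_1$ otherwise. The preceding bounds then apply, and give $(f,\ell)\in Q$.
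\end{proof}

\begin{proof}[Proof for Pattern 5]
Take the framed linkage. Replace each oblique link $v\to v'$ by two new points $y^-,y^+$, with horizontal links $y^-\to v$, $v'\to y^+$ and vertical links $y^-\to v'$, $v\to y^+$. Set
\[
s_1=\gp{-3,-3},\quad t_1=\gp{3,4},\quad s_2=\gp{-3,4},\quad t_2=\gp{3,-3},
\]
and let $s_3,t_3$ be new vertices. Join the ends of every link, and join every vertex to the six terminals.

Put $p_i(v)=f(s_iv)$. Write $v\prec_i v'$ for the requirement that the walks $s_ivt_i$, $s_iv't_i$ and $s_ivv't_i$ be tight for $M_i$. It implies $p_i(v')-p_i(v)=f(vv')$. We require
\begin{itemize}
\item $v\prec_1v'$ and $v\prec_2v'$ for each horizontal link $v\to v'$;
\item $v\prec_1v'$ and $v'\prec_2v$ for each vertical link $v\to v'$;
\item $v\prec_3y^\pm$ and $v'\prec_3y^\pm$ for each original oblique link $v\to v'$;
\item the walks $s_2\gp{-3,3}s_3t_2$ and $s_2\gp{-3,3}t_3t_2$ to be tight for $M_2$.
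\end{itemize}
Let $u=(p_1+p_2)/2$ and $w=(p_1-p_2)/2$. A horizontal link then has displacement $(f(vv'),0)$, and a vertical link has displacement $(0,f(vv'))$. So $y^-,v,y^+,v'$ form a rectangle, say of width $\alpha$ and height $\beta$. The third requirement gives
\[
p_3(v)+\alpha=p_3(y^-)=p_3(v')+\beta,\qquad p_3(v)+\beta=p_3(y^+)=p_3(v')+\alpha .
\]
Hence $\alpha=\beta$, and we have a realization of the framed linkage. For $i=1,2$ it follows that $\ell_i=p_i(t_i)-p_i(s_i)=12x_0+x_1$. Both $\gp{-3,3}$ and $t_2$ are ends of original oblique links, so $f(s_3v)+f(vt_3)=\ell_3$ at these two points. Adding the two walks in the last requirement gives $2x_1+2\ell_3=2\ell_2$, so $\ell_3=12x_0$.

Conversely, let $x\in K$. We place the vertices in $\R^3$ with the norm
\[
\|(u,w,z)\|=\max\{|u|+|w|,\ |z|\}
\]
and let $f$ be the distance in this norm. Put the realization of the framed linkage in the plane $z=0$, with $O$ at the origin. If the square of an oblique link has side $\alpha$, put $y^-$ and $y^+$ at height $\alpha$ above its lower left and upper right corners. Put $s_3=(0,0,-6x_0)$ and $t_3=(0,0,6x_0)$. The distance from $s_i$ to $t_i$ is the tabulated $\ell_i$, so $(f,\ell)\in Q$ by the triangle inequality.

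For every original oblique link, the four vertices $v,v',y^-,y^+$ satisfy
\begin{equation}\label{eq:oct}
|u|+|w|+z\le6x_0 .
\end{equation}
For a square of the core, all three coordinates lie in $[0,x_0]$. For the square at $S$, the left-hand side is at most $3x_0+3x_1$. For a square of the grid, $v$ and $v'$ have $z=0$ and $|u|,|w|\le3x_0$, while $y^\pm$ have $z=x_0$ and $|u|+|w|\le5x_0$. This last bound is the reason for omitting two oblique links from the grid.

The corners of the frame have $|u|+|w|\ge6x_0$. By \eqref{eq:oct}, the distance from any vertex other than $s_3,t_3$ to a corner is therefore its planar distance $|\Delta u|+|\Delta w|$. The length of each horizontal or vertical link is also its planar length. As everything projects into the frame, the first two requirements hold. For the vertices in \eqref{eq:oct}, the distances to $s_3$ and $t_3$ are $6x_0+z$ and $6x_0-z$. The four edges from $v,v'$ to $y^\pm$ have length $\alpha$ and rise by $\alpha$, so the third requirement holds. Both walks in the last requirement have length $x_1+12x_0$.
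\end{proof}

\begin{proof}[Proof for Pattern 6]
Take the points of the framed linkage and four new terminals. Add the edges $s_iv$ and $vt_i$ for every point $v$ and $i=1,2$. A horizontal or oblique link $v\to v'$ gives the \emph{inner} edge $vv'$, and a vertical link gives the reversed inner edge $v'v$.

Require every path $s_ivt_i$ to be tight for $M_i$, and put $p_i(v)=f(s_iv)$. Along an inner edge $e$ the function $p_i$ then increases by at most $f(e)$, with equality exactly when the three-edge path of $M_i$ through $e$ is tight. Require equality for $i=2$ on horizontal links, for $i=1$ on vertical links, and for both on oblique links. Require $f=0$ on horizontal and vertical links. Then $(u,w)=(-p_1,p_2)$ is a realization. Finally, require $f=0$ on the edges $s_i\gp{3,-3}$ and $\gp{-3,4}t_i$. This makes $\ell_1$ and $\ell_2$ the width and the height of the frame.

Conversely, given $x\in K$ and the tabulated $\ell$, put $p_1=3x_0-u$ and $p_2=3x_0+w$, so that $0\le p_i\le\ell_i$. Let $f(s_iv)=p_i(v)$ and $f(vt_i)=\ell_i-p_i(v)$. Give an oblique link the side of its square as length, and give the other links length zero. The required equalities hold. Since $p_i$ increases by at most $f$ along inner edges, every path from $s_i$ to $t_i$ has length at least $\ell_i$.
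\end{proof}

\begin{proof}[Proof for Pattern 7]
Take the points of the framed linkage and new terminals $s,a,b$. Add $sv$, $va$ and $vb$ for every point $v$. A horizontal or vertical link $v\to v'$ gives the reversed edge $v'v$. An oblique link $v\to v'$ gives two new vertices $y^\pm$ and the edges
\[
vy^-,\quad v'y^-,\quad y^-y^+,\quad y^+a,\quad y^+b .
\]
Require $f=0$ on the reversed edges and on the edges entering each $y^-$. Require $\{sv,va,vb\}$ to be tight for $M_1$ at every point. With $u(v)=-f(va)$ and $w(v)=-f(vb)$, this says that $f(sv)=\ell_1+u(v)+w(v)$.

Consider a reversed edge $v'v$ and the tree $\{sv',v'a,v'b\}$. Rerouting $v'a$ through $v$ shows that $u(v)\le u(v')$, and rerouting $v'b$ shows that $w(v)\le w(v')$. Require the first rerouted tree to be tight if the link is vertical, and the second if it is horizontal. For an oblique link, require $\{sv,vy^-,y^-y^+,y^+a,y^+b\}$ and the corresponding tree through $v'$ to be tight. Then $f(sv)=f(sv')$, so $(u,w)$ is a realization. Finally, require $f=0$ on $s\gp{-3,-3}$, $\gp{3,4}a$ and $\gp{3,4}b$, and require the path $s\gp{-3,-3}a$ to be tight for $M_2$. If $U$ and $W$ are the width and the height of the frame, we get $\ell=(U+W,U)$, as tabulated.

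Conversely, translate the realization of $x\in K$ so that the frame is $[0,U]\times[0,W]$. Place $s$ at the origin, and place $y^-$ and $y^+$ at the lower left and upper right corners of the square of their link, whose side we call $\alpha$. On the edges that are present, put
\[
f(sv)=u(v)+w(v),\quad f(va)=U-u(v),\quad f(vb)=W-w(v),\quad f(y^-y^+)=\alpha,
\]
where $v=y^+$ is allowed, and put $f=0$ elsewhere. The required equalities hold.

Let $\xi=u+w$, except that $\xi(y^-)=u(y^-)+w(y^-)+\alpha$. Each of $u,w,\xi$ increases by at most $f$ along every edge that does not enter $a$ or $b$. Hence, for any vertex $v\ne a,b$, paths from $s$ to $v$, from $v$ to $a$ and from $v$ to $b$ have lengths at least $u(v)+w(v)$, $U-u(v)$ and $W-w(v)$. Taking $v$ to be the branching vertex, every tree of $M_1$ has length at least $U+W$. Taking $v=s$, every path of $M_2$ has length at least $U$.
\end{proof}

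We next pass from the basic patterns to arbitrary ones.

\begin{lemma}\label{lem:red}
If $H$ is not tame, then there is a basic pattern, whose sessions correspond to two or three fixed sessions of $H$, with the following property. Every graph given for it by Theorem~\ref{thm:rep}, with any capacities, extends by $O(1)$ edges to a network for $H$ in which setting the other rates to zero gives exactly the original region.
\end{lemma}

\begin{proof}
We add the terminals of $H$ as new vertices. Each new edge described below has capacity equal to the total capacity of the old network. Every tree of a chosen session will use an old edge, so the new edges never limit the rates. It is then enough that every new tree contains a corresponding old tree, and that every old tree extends to a new one through new edges.

Suppose that $H$ is undirected. We map the terminals of the chosen sessions onto those of a basic pattern, and attach each to its image by a pendant edge. If all sessions are unicast, three are pairwise disjoint, and we obtain Pattern 5. Otherwise let $M$ be a largest session. Since $H$ is not tame, some other session $M'$ has $|M\cup M'|\ge4$.
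\begin{itemize}
\item If $|M|=3$, map $M$ onto $abc$ so that $M\cap M'$ goes to $\emptyset$, $a$ or $ab$. Map one element of $M'\setminus M$ to $d$ and any others to $a$. This gives Pattern 1 or 2.
\item If $|M|\ge4$, map one element of $M\setminus M'$ to $d$. Map the remaining terminals into $abc$ so that $M$ covers $abcd$ and two elements of $M'$ go to $a$ and $b$. This gives Pattern 3 or 4.
\end{itemize}

Suppose that $H$ is directed. It has two sessions $(s,D)$ and $(s',D')$ such that either
\begin{enumerate}
\item[(i)] $s=s'$, $|D|\ge2$ and $D\not\subseteq D'$, or
\item[(ii)] $s\ne s'$ and there are distinct $t\in D$ and $t'\in D'$.
\end{enumerate}
Indeed, if some session is not unicast, take $|D|$ largest and any other session. If all are unicast and (ii) never holds, then any two share their source or their destination. The bipartite graph of sources and destinations is then a star, and $H$ is tame.

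In case (i) use Pattern 7. Add an edge from the new source to the old one, an edge from $b$ to one element of $D\setminus D'$, and edges from $a$ to all other elements of $D\cup D'$.

In case (ii) use Pattern 6. Add the edges $ss_1$ and $t_1t$, the edges $tz$ for $z\in D\setminus\{t,t'\}$, and the edge $st'$ if $t'\in D$. Symmetrically, add $s's_2$ and $t_2t'$, the edges $t'z$ for $z\in D'\setminus\{t,t'\}$, and $s't$ if $t\in D'$. Old paths extend to new trees through these edges.

For the converse, note that unless $s'=t$, the only edge that can enter $s'$ leaves $t$. A simple path from $s$ to $t$ therefore uses no edge leaving $s'$. It must end with $t_1t$, and it can enter the old network only through $ss_1$. So it contains an old path from $s_1$ to $t_1$. The same argument applies to the other session.
\end{proof}

Extend the vectors $\ell^0,\ell^1$ of the basic pattern by zeros to all sessions of $H$. Decreasing a rate preserves feasibility, so the extension in Lemma~\ref{lem:red} does not change $h_C(\ell^0+\theta\ell^1)$.

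\begin{theorem}[Universality]\label{thm:univ}
Let $H$ be a pattern that is not tame. For every convex function $\psi$ on $[0,1]$ that is piecewise linear with finitely many rational breakpoints, there is a network for $H$ such that $h_C(\ell^0+\theta\ell^1)-\psi(\theta)$ is affine on $[0,1]$.
\end{theorem}

For two sessions, this says that the sides of the polygon $P$ with normals strictly between $\ell^0$ and $\ell^0+\ell^1$ can be given any finite set of rational directions in that range, and any lengths.

\begin{proof}
Up to an affine term, $\psi(\theta)=\sum_kc_k(\theta-\theta_k)^+$ with $c_k>0$ and rational $\theta_k\in(0,1)$. Let $r$ be a common denominator of the $\theta_k$. Variables $\beta_1,\dots,\beta_r$ with $\beta_j+\beta_1=\beta_{j+1}$ and $\beta_r=x_0$ provide all the quantities $\theta_kx_0$. For each $k$, add variables $\gamma_k,\eta_k,\eta_k'$ and the equations
\[
\gamma_k+\theta_kx_0=\eta_k,\qquad x_1+\eta_k'=\eta_k .
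\]
When $(x_0,x_1)=(1,\theta)$, the least possible value of $\gamma_k$ is $(\theta-\theta_k)^+$. Apply Theorem~\ref{thm:rep}, then Lemma~\ref{lem:cap} with $\phi=\sum_kc_k\gamma_k$, and then Lemma~\ref{lem:red}.
\end{proof}

For the lower bound we need a small system whose value function has many breakpoints. We use the sawtooth approximation of a parabola \citep{Yarotsky}, whose formulation by linear constraints appears in \citet{BHH}.

\begin{theorem}\label{thm:lower}
If $H$ is not tame, then $\Phi_H(m)\ge2^{\Omega(m)}$.
\end{theorem}

\begin{proof}
Put $\beta_0=x_0$ and $\gamma_0=x_1$, and for $1\le k\le n$ impose
\[
\beta_k+\beta_k=\beta_{k-1},\qquad 0\le\gamma_k\le\eta_k:=\min\{\gamma_{k-1},\ \beta_{k-1}-\gamma_{k-1}\}.
\]
With extra variables for $\gamma_{k-1}-\gamma_k$, $\gamma_{k-1}+\gamma_k$ and $\beta_{k-1}-\gamma_{k-1}-\gamma_k$, this is an additive system of size $O(n)$. For $(x_0,x_1)=(1,\theta)$ it has the solution with $\gamma_1=\dots=\gamma_n=0$. Let $\phi=-\sum_{k=1}^n2^{-k}\gamma_k$, and let $g$ be as in Lemma~\ref{lem:cap}.

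When $x_0=1$ we have $\gamma_k\le\eta_k\le\beta_k=2^{-k}$, so
\[
\gamma_{k-1}(\beta_{k-1}-\gamma_{k-1})=\eta_k(2\beta_k-\eta_k)\ge\gamma_k(2\beta_k-\gamma_k)=2^{-k}\gamma_k+\gamma_k(\beta_k-\gamma_k).
\]
Summing over $k$ and using $\gamma_n(\beta_n-\gamma_n)\ge0$ gives $g(\theta)\ge\theta^2-\theta$. If $\theta$ is a multiple of $2^{-n}$, the choice $\gamma_k=\eta_k$ leads to $\gamma_n\in\{0,2^{-n}\}$ and gives equality. An affine function cannot touch this parabola from above at an interior point of an interval. So $g$ has a breakpoint at each multiple of $2^{-n}$ in $(0,1)$, and has at least $2^n$ linear pieces.

By Theorem~\ref{thm:rep} and Lemma~\ref{lem:cap}, each basic pattern has a network with $O(n)$ edges for which $h_C(\ell^0+\theta\ell^1)$ has at least $2^n$ pieces. Its region has at least $2^n$ vertices. A polytope in $\R^2$ or $\R^3$ defined by $k$ inequalities has at most $k^3$ vertices, so this region needs at least $2^{n/3}-3$ inequalities besides nonnegativity. By Lemma~\ref{lem:red}, so does the region of a network for $H$ with $O(n)$ edges.
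\end{proof}

The following upper bound completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
For every pattern $H$, directed or undirected, $\Phi_H(m)\le2^{O(m)}$.
\end{theorem}

\begin{proof}
After deleting isolated vertices we have $|V|=O(m)$. In the undirected case, choose a source in each session and use every edge in both directions. We write the recursion of \citet{DW} as a linear system. For each session $M_i=(s,D)$, introduce variables $p(v,Y)$ for $v\in V$ and nonempty $Y\subseteq D$, subject to
\begin{align*}
p(t,\{t\})&\le0 &&(t\in D),\\
p(v,Y)&\le f(vv')+p(v',Y) &&(vv'\in E),\\
p(v,Y\cup Y')&\le p(v,Y)+p(v,Y') &&(Y\cap Y'=\emptyset),\\
\ell_i&\le p(s,D).
\end{align*}
Let $f\ge0$. By induction, the first three conditions imply that $p(v,Y)$ is at most the length of every arborescence rooted at $v$ and containing $Y$. Conversely, they are satisfied by the least such lengths, truncated at a large constant.

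Hence $Q$ is a projection of a cone defined by $O(m)$ inequalities. That cone has at most $2^{O(m)}$ faces, and distinct faces of $Q$ have distinct faces as preimages. So $Q$ has at most $2^{O(m)}$ extreme rays. Since $Q$ is pointed, it suffices to keep one inequality of \eqref{eq:jap} for each extreme ray.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} imply that, for a pattern that is not tame, a network cannot always be replaced by one of bounded size with the same region. In particular, Corollary~\ref{cor:K4} has no analogue for four terminals in undirected networks, or for three terminals in directed networks.

Finally, a short description need not come from small distances. The exponential distances that \citet{KY} obtain from a growing family of sessions are already necessary for one session with three terminals.

\begin{corollary}
For every $n\ge1$ there is an undirected network with $O(n)$ edges and one three-terminal session such that every finite description of its region by Japanese theorem inequalities with integer distances uses a distance of at least $2^n$.
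\end{corollary}

\begin{proof}
Take the graph for Pattern 1 and the system $x_k+x_k=x_{k-1}$, $1\le k\le n$, and keep only the session $abc$. List the stars and modified stars required in the proof of Theorem~\ref{thm:rep}. Let $R^0$ be their number, and let $C_e$ be the number of times they use $e$. Rate $R^0$ is feasible, and the distance function constructed there from a nonzero solution shows that it is the maximum.

A finite description must therefore use some $f$ whose shortest tree has length $\sigma>0$ with $C\cdot f=R^0\sigma$. Every multiset in the list then has length $\sigma$, so $f$ gives a solution of the system. Hence $2^nf(OA_n)=f(OA_0)=\sigma/2>0$, and integrality gives $f(OA_0)\ge2^n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beach et al.(2022)]{BHH}
B.~Beach, R.~Hildebrand and J.~Huchette. Compact mixed-integer programming formulations in quadratic optimization. \emph{J. Global Optim.}, 84:869--912, 2022.

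\bibitem[Bryant and Tupper(2012)]{BT}
D.~Bryant and P.~F. Tupper. Hyperconvexity and tight-span theory for diversities. \emph{Adv. Math.}, 231:3172--3198, 2012.

\bibitem[Cai and Chen(2026)]{CaiChen}
X.~Cai and Y.~Chen. Routing optimality for demand graphs of matching number at most two. arXiv:2610.17911, 2026.

\bibitem[C\u{a}linescu et al.(2000)]{CKR}
G.~C\u{a}linescu, H.~Karloff and Y.~Rabani. An improved approximation algorithm for multiway cut. \emph{J. Comput. System Sci.}, 60:564--574, 2000.

\bibitem[Chakrabarty et al.(2011)]{CDV}
D.~Chakrabarty, N.~R. Devanur and V.~V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. \emph{Math. Program.}, 130:1--32, 2011.

\bibitem[Chen and Tan(2023)]{CT}
Y.~Chen and Z.~Tan. On $(1+\varepsilon)$-approximate flow sparsifiers. arXiv:2310.07857, 2023.

\bibitem[Ding et al.(2022)]{DKZ}
M.~Ding, R.~Kyng and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In \emph{Proc. ICALP}, 2022.

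\bibitem[Dreyfus and Wagner(1971)]{DW}
S.~E. Dreyfus and R.~A. Wagner. The Steiner problem in graphs. \emph{Networks}, 1:195--207, 1971.

\bibitem[Hirai(2010)]{Hirai}
H.~Hirai. Metric packing for $K_3+K_3$. \emph{Combinatorica}, 30:295--326, 2010.

\bibitem[Hu(1963)]{Hu}
T.~C. Hu. Multi-commodity network flows. \emph{Oper. Res.}, 11:344--360, 1963.

\bibitem[Iri(1971)]{Iri}
M.~Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. \emph{J. Oper. Res. Soc. Japan}, 13:129--135, 1971.

\bibitem[Itai(1978)]{Itai}
A.~Itai. Two-commodity flow. \emph{J. ACM}, 25:596--611, 1978.

\bibitem[Kakhbod and Tabatabaei Yazdi(2010)]{KY}
A.~Kakhbod and S.~M.~S. Tabatabaei Yazdi. On describing the routing capacity regions of networks. arXiv:1004.1236, 2010.

\bibitem[Karzanov(1987)]{K87}
A.~V. Karzanov. Half-integral five-terminus flows. \emph{Discrete Appl. Math.}, 18:263--278, 1987.

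\bibitem[Karzanov(1989)]{K89}
A.~V. Karzanov. Polyhedra related to undirected multicommodity flows. \emph{Linear Algebra Appl.}, 114/115:293--328, 1989.

\bibitem[Karzanov(1990)]{K90}
A.~V. Karzanov. Sums of cuts and bipartite metrics. \emph{European J. Combin.}, 11:473--484, 1990.

\bibitem[Krauthgamer and Mosenzon(2022)]{KM}
R.~Krauthgamer and R.~Mosenzon. Exact flow sparsification requires unbounded size. arXiv:2207.07363, 2022.

\bibitem[Liu et al.(2026)]{Liu}
S.~Liu, L.~Que, Z.~Li and B.~Li. On the multiple-unicast conjecture: beyond cut metrics. arXiv:2608.06070, 2026.

\bibitem[Onaga and Kakusho(1971)]{OK}
K.~Onaga and O.~Kakusho. On feasibility conditions of multicommodity flows in networks. \emph{IEEE Trans. Circuit Theory}, 18:425--429, 1971.

\bibitem[Tabatabaei Yazdi et al.(2010)]{Yazdi}
S.~M.~S. Tabatabaei Yazdi, S.~A. Savari, G.~Kramer, K.~Carlson and F.~Farnoud. On the multimessage capacity region for undirected ring networks. \emph{IEEE Trans. Inform. Theory}, 56:1930--1947, 2010.

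\bibitem[Yarotsky(2017)]{Yarotsky}
D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\end{document}
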